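# 0/1-Integer Programming: When Every Generic Objective Has Few Local Optima, Randomization Finds One Quickly

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a 0/1-integer program with a fixed neighborhood function under which no linear objective function without ties has more than $K$ local optima. We show that, given a feasible solution and an oracle for improving neighbors, a randomized algorithm finds a local optimum of any linear objective function with an expected number of oracle calls that is linear in $K$ and polynomial in the input size. The result extends to integer programs with polynomially bounded variables. In the oracle model, neither the factor $K$ nor randomization can be avoided. For 0/1-integer programs, deterministic algorithms need $2^{\Omega(K^{1/4})}$ calls in the worst case, while $2^{O(K)}$ times a polynomial suffices.

## 1 Introduction

Is a local optimum easy to find when there are only a few of them? If the count refers to a single objective function, the answer is no. Black-box search can take exponential time on functions with one local optimum [1], and many standard methods are slow even on highly structured functions of this kind [11]. The situation changes when an assumption is made about all linear objective functions at once. It follows from the work of Grötschel and Lovász [8] and Schulz et al. [18] that, for 0/1-integer programs with an exact neighborhood, a polynomial-time algorithm for local augmentation yields one for finding a local optimum.¹ Orlin et al. [15] extended this to "near-exact" neighborhoods, in which only polynomially many feasible solutions can be better than a local optimum. They concluded that such neighborhoods do not give rise to PLS-complete problems [9], unless PLS = P. Both results rely on local optima being *good*. In this paper, we ask whether it is enough that they are *few*.

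Let $X \subseteq \{0,1,\ldots,U\}^n$ be the set of feasible solutions, and let $N$ be a neighborhood function on $X$ that does not depend on the objective function. We call $d \in \mathbb{R}^n$ *generic* if $dx \neq dy$ for all distinct $x,y \in X$. The *multiplicity* $K$ of $N$ is the largest number of local optima of a generic vector.² Exact neighborhoods have multiplicity one, and near-exact neighborhoods have polynomial multiplicity. So do the "stable" neighborhoods of Armstrong and Jacobson [2], which have polynomially many local optima that are not global, provided that they do not depend on the objective function.

Small multiplicity says nothing about the quality of local optima. For instance, let $X=\{0,1\}^n$, and allow any one of the first $n-1$ coordinates to be flipped. Then $K=2$, but a local optimum can be worse than half of all solutions. Consequently, when a small change in the objective function destroys a local optimum, the subsequent descent may have to cover a huge range of values, and the scaling arguments of [8,15,18] break down. We are not aware of an earlier polynomial bound even for $K=2$.

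We prove that a local optimum of any $c \in \mathbb{Z}^n$, generic or not, can be found from a feasible solution with an expected number of $O(Kn^2U^2L)$ calls of a local augmentation oracle. Here $L$ is the number of bits of $nUC$, and $C:=\max\{1,\|c\|_\infty\}$. The algorithm never errs and does not need to know $K$. The linear dependence on $K$ is best possible in the oracle model. It follows that a PLS-complete problem with freely chosen linear costs and polynomially bounded variables cannot have polynomial multiplicity, unless all of PLS can be solved in expected polynomial time.

The algorithm of [15] for near-exact neighborhoods is deterministic, whereas ours is not. This difference turns out to be inherent. For 0/1-integer programs we give a deterministic algorithm with $O(K3^KnL)$ calls, which is polynomial if $K$ is logarithmic. However, every deterministic oracle algorithm needs $2^{\Omega(\sqrt n)}$ calls on some instances with $K \le 2n^2+1$, on which the randomized algorithm makes $O(n^5)$ calls in expectation. We do not close the gap between $2^{\Omega(K^{1/4})}$ and $2^{O(K)}$. An exponential advantage of randomization was recently also found in nonsmooth continuous optimization [12].

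Several of our tools have earlier sources. Penalizing the length of a move in order to force progress is the idea of geometric scaling [13,17]. Random changes of the objective function are used heuristically in the noising method [3]. Our counting lemma exploits that a large cube is almost invariant under small shifts, as in the analysis of Kalai and Vempala [10], and our adversary uses exponential weights in the manner of Erdős and Selfridge [4]. In contrast to approximate local search [14] and to smoothed analysis [7], the solution that we return is locally optimal for the given, unperturbed vector $c$.

Section 2 presents the randomized algorithm and shows that the factor $K$ is needed. The deterministic algorithm follows in Sect. 3, and the lower bound for deterministic algorithms in Sect. 4. In Sect. 5 we draw consequences for PLS-complete problems and for congestion games.

¹ A solution $x$ is locally optimal for $d$ if $dx \le dy$ for all $y \in N(x)$. Local augmentation means finding $y \in N(x)$ with $dy<dx$, or reporting that none exists. A neighborhood is exact if, for every objective function vector, all local optima are global optima.

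² Some restriction on $d$ is needed, because every feasible solution is locally optimal for $d=0$.

## 2 Local Augmentation versus Local Optimization

We are given $n$, a bound $U \ge 1$, a vector $c \in \mathbb{Z}^n$, and a solution $x^0 \in X$. All other information on $X$ and $N$ comes from an oracle LOCAL-AUG$(y,d)$, which solves the local augmentation problem for any $y \in X$ and any rational vector $d$. It may choose among improving neighbors adversarially. Let $L:=\lfloor \log_2 (nUC) \rfloor+1$, so that any two values of $c$ on $X$ differ by less than $2^L$. We write $\mathbf 1$ for the all-ones vector.

**Theorem 1.** *Let $N$ be a neighborhood function of multiplicity $K$ on $X\subseteq\{0,1,\ldots,U\}^n$. Given $x^0\in X$, $c\in\mathbb{Z}^n$, and a local augmentation oracle, a randomized algorithm that does not know $K$ always returns a local optimum for $c$. Its expected number of oracle calls is $O(Kn^2U^2L)$, and it spends polynomial time per call.*

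The algorithm repeatedly tries to lower the objective function value by $2^k$, using local search with a perturbed objective function. It doubles this target after a success and halves it after a failure. A failure exhibits a local optimum of a nearby vector, and failures with the same target occur in essentially different ranges of values. We will use this to charge the failures to the local optima of one random vector.

We first describe the scheme for an arbitrary *rule*, by which we mean a map that assigns an objective function vector $d(y)$ to each solution $y$. At level $k=0$, the rule is always $d(y):=c$.

**Algorithm PS**

```
begin
  x := x^0;  k := L
  while k ≥ 0 do
    choose a rule d(·) for level k
    y := x
    while cy > cx − 2^k and LOCAL-AUG(y, d(y)) returns a neighbor z do
      y := z
    endwhile
    if cy ≤ cx − 2^k then
      x := y;  k := k + 1
    else
      k := k − 1
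    endif
  endwhile
  output x
end
```

An iteration of the outer loop is called a *probe* at level $k$. It *succeeds* if $k$ increases, and it *fails* otherwise. The *window* of a probe at level $k$ that starts from $x$ is
$$\{y \in X : cx-2^k < cy \le cx+2^k\}.$$

**Lemma 2.** *Suppose that every probe ends.*

*(i) Algorithm PS uses only the levels $0,1,\ldots,L$ and outputs a local optimum for $c$. It has fewer successes than failures, and exactly one failure at level $0$.*

*(ii) For each $k \ge 1$, every $y \in X$ belongs to the windows of at most four probes at level $k$.*

*Proof.* A success at level $k$ lowers $cx$ by at least $2^k$. Hence there are at most $nUC$ successes, none of them at level $L$. The algorithm stops as soon as the failures outnumber the successes by $L+1$, which happens at the first failure at level $0$. Because $c$ is integral, a probe at level $0$ consists of a single call, and it fails only if $x$ is locally optimal for $c$. This proves (i).

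Now consider two consecutive probes at level $k \geq 1$. Either the first one succeeds, or the algorithm returns to level $k$ through a success at level $k-1$. In both cases $cx$ drops by at least $2^{k-1}$, and it never increases. A solution $y$ lies in the window only if $cx \in [cy-2^k,\,cy+2^k)$. This half-open interval contains at most four numbers with pairwise distance at least $2^{k-1}$, which gives (ii). □

**Lemma 3.** *Consider a probe at level $k$. Suppose that there are $\delta>0$ and a function $g$ with $cy \le g(y) \le cy+2^k$ for all $y \in X$, such that every move of the probe lowers $g$ by at least $\delta$. Then the probe makes at most $\lceil 2^{k+1}/\delta \rceil$ calls. If it fails, it ends at a solution $y$ in its window that is locally optimal for $d(y)$.*

*Proof.* The oracle is called only at solutions $y$ with $g(y) \ge cy > cx-2^k \ge g(x)-2^{k+1}$. Thus fewer than $2^{k+1}/\delta$ moves precede any call. Moreover, every visited solution satisfies $cy \le g(y) \le g(x) \le cx+2^k$. The second claim now follows from the stopping condition of the inner loop. □

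We now specify the randomized rule. Let $R$ be the smallest power of two with $R \ge nU$, and let $G:=2nUR$. Define a tie-breaking vector $\tau$ by $\tau_j:=(U+1)^{-j}/G$, and let $\mu_k:=2^k/G$. Each probe at a level $k \ge 1$ draws a new vector $v$ uniformly from $\{0,1,\ldots,R-1\}^n$ and uses
$$d(y):=c+\tau+\mu_k\,(v+U\mathbf 1-y). \tag{1}$$
All these vectors belong to the grid
$$\Gamma_k:=\{c+\tau+\mu_k w : w \in \{0,1,\ldots,R+U-1\}^n\}.$$
Let $\kappa_k$ be the average number of local optima of the vectors in $\Gamma_k$. For a fixed $y \in X$, let $p_k(y)$ be the probability, over the choice of $v$, that $y$ is locally optimal for $d(y)$.

**Lemma 4.** *For every $k\geq 1$, we have $1 \le \kappa_k \le K$ and $\sum_{y \in X} p_k(y) \le e\,\kappa_k$.*

*Proof.* Let $d \in \Gamma_k$, and let $y,z \in X$ be distinct. Then $Gd(y-z)$ is an integer plus $\sum_j (U+1)^{-j}(y_j-z_j)$. This sum has absolute value less than one, and it is nonzero because its first nonzero term outweighs all later ones. Hence $d$ is generic, so $\kappa_k \le K$. Since a global optimum is locally optimal, $\kappa_k \ge 1$.

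For fixed $y$, the map $v \mapsto d(y)$ given by (1) is an injection into $\Gamma_k$. Therefore,
$$
\begin{aligned}
\sum_{y \in X} p_k(y) &\le R^{-n} \sum_{y \in X} \bigl|\{d \in \Gamma_k : y \text{ is locally optimal for } d\}\bigr| \\
&= \Bigl(\frac{R+U}{R}\Bigr)^n \kappa_k \;\le\; \Bigl(1+\frac1n\Bigr)^n \kappa_k \;\le\; e\,\kappa_k. \qquad \square
\end{aligned}
$$

*Proof of Theorem 1.* We run algorithm PS with rule (1). For a probe at level $k \ge 1$, let
$$g(y):=(c+\tau+\mu_k v)\,y+\mu_k\sum_{j=1}^n \Bigl(Uy_j-\frac{y_j^2}{2}\Bigr).$$
As $0 \le \tau_j+\mu_kv_j \le \mu_kR$ and $U \le R$, we get
$$0 \le g(y)-cy \le \mu_k nUR+\mu_k nU^2/2 \le \mu_kG=2^k.$$
Expanding the squares gives
$$g(z)-g(y)=d(y)(z-y)-\frac{\mu_k}{2}\,\|z-y\|_2^2 .$$
So every move lowers $g$ by at least $\mu_k/2$. By Lemma 3, each probe makes at most $4G<16n^2U^2$ calls. By Lemma 2, the output is locally optimal for $c$.

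It remains to count failures. Consider a probe at level $k\ge1$, and condition on everything that happened before it. This fixes its window $W$, while $v$ is still uniform. By Lemma 3, the probe fails with probability at most $\sum_{y \in W}p_k(y)$, whatever the oracle does. By Lemma 2(ii), in every run these bounds add up, over all probes at level $k$, to at most $4\sum_{y \in X}p_k(y)$. Lemma 4 therefore bounds the expected number of failures at level $k$ by $4e\kappa_k$. Together with Lemma 2(i), this shows that the expected number of calls is at most
$$32n^2U^2\Bigl(1+4e\sum_{k=1}^L\kappa_k\Bigr)=O\Bigl(n^2U^2\sum_{k=1}^L\kappa_k\Bigr), \tag{2}$$
which is $O(Kn^2U^2L)$. All numbers involved have $O(n\log(U+1)+L)$ bits. □

Bound (2) is stronger than the theorem, and it holds for every neighborhood function. The vectors in $\Gamma_k$ differ from $c$ by at most $2^k/(nU)$ in each coordinate. Thus, for polynomially bounded $U$, an individual vector $c$ can be hard only if, at some scale, a random perturbation of $c$ has superpolynomially many local optima in expectation.

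Moreover, the algorithm and its analysis involve only vectors $d \ge c$. If $c$ is nonnegative, it therefore suffices that the oracle accepts nonnegative vectors, and $K$ may be taken as a maximum over nonnegative generic vectors. The same will be true in Sect. 3.

The dependence on $C$ can be removed. The algorithm of Frank and Tardos [6] replaces $c$, in polynomial time, by an integer vector with entries of $O(n^3+n^2\log(nU+1))$ bits that orders $\{0,1,\ldots,U\}^n$ in the same way, ties included.

The factor $K$ cannot be removed, as a standard hidden-path argument shows (cf. [1,14]). In our lower bounds, an algorithm may submit any 0/1-vector to the oracle, which reports if that vector is infeasible. We regard the output of the algorithm as one further submission.

**Theorem 5.** *For every $K \ge 2$, there is a family of 0/1-instances of multiplicity at most $K$, with $n,L=O(\log K)$, such that every randomized oracle algorithm that always finds a local optimum makes at least $\frac23(K-1)$ calls in expectation on one of them.*

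*Proof.* Let $m:=\lceil\log_2K\rceil$ and $X:=\{x^0,\ldots,x^{K-1}\}$. The vector $x^i$ consists of the $m$ binary digits of $K-1-i$, followed by an independent uniform string $w^i \in \{0,1\}^{m+2}$. Let $c$ consist of the corresponding powers of two followed by zeros, so that $cx^i=K-1-i$. Put $N(x^i):=\{x^{i+1}\}$ for $i<K-1$, and $N(x^{K-1}):=\emptyset$. The multiplicity is at most $|X|=K$, and only $x^{K-1}$ is locally optimal for $c$.

Call a submission *lucky* if it is feasible but has not been handed to the algorithm before. During the first $K-1$ submissions, as long as none is lucky, each undisclosed $w^i$ is uniform over at least $2^{m+2}-K \ge 3K$ strings. So with probability at least $2/3$, none of these submissions is lucky. In that case $K-1$ calls are needed to obtain $x^{K-1}$. Averaging over the strings completes the proof. □

## 3 Few Local Optima and Deterministic Algorithms

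In this section we assume that $U=1$. For $y \in \{0,1\}^n$, let $\sigma(y):=\mathbf 1-2y$. Then
$$z_j-y_j=\sigma_j(y)\,|z_j-y_j| \quad\text{for all } z \in \{0,1\}^n \text{ and } j=1,2,\ldots,n. \tag{3}$$
In particular, a local optimum $y$ remains locally optimal if each objective function coefficient is moved by an arbitrary nonnegative amount in the direction $\sigma_j(y)$. This allows us to replace the random vector by a shrinking cube, on which the end points of all failed probes at one level are locally optimal simultaneously.

**Theorem 6.** *Let $N$ be a neighborhood function of multiplicity $K$ on $X \subseteq \{0,1\}^n$. Given $x^0\in X$, $c\in\mathbb{Z}^n$, and a local augmentation oracle, a deterministic algorithm that does not know $K$ finds a local optimum for $c$ with $O(K3^KnL)$ calls. It spends time polynomial in $n$, $L$, and $K$ per call.*

*Proof.* For each level $k \ge 1$ we maintain a set $F_k \subseteq X$ and a cube $B_k$. Initially, $F_k=\emptyset$ and $B_k=c+[0,2^k/n]^n$. If currently $B_k=a+[-s,s]^n$, then a probe at level $k$ uses the rule
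$$d(y):=a+\frac s3\,\sigma(y).$$
If the probe fails at a solution $y \notin F_k$, we add $y$ to $F_k$ and replace $B_k$ by its subcube
$$a+\frac{2s}{3}\,\sigma(y)+\Bigl[-\frac s3,\frac s3\Bigr]^n .$$
In all other cases, $F_k$ and $B_k$ stay as they are.

Every vector $d'$ in this subcube satisfies $\sigma_j(y)(d'_j-d_j(y)) \ge 0$ for all $j$. By (3), $y$ is locally optimal for $d'$. By induction, all solutions in $F_k$ are locally optimal for all vectors in $B_k$. The cube has nonempty interior, so it contains a generic vector. It follows that, at all times,
$$|F_k| \le K \quad\text{and}\quad s=\frac{2^{k-1}}{n\,3^{|F_k|}} \ge \frac{2^{k-1}}{n\,3^K}.$$

We apply Lemma 3 with $g(y):=ay$. As $a$ lies in the initial cube, $cy \le g(y) \le cy+2^k$. For a move from $y$ to $z$, equation (3) yields
$$az-ay<-\frac s3\,\sigma(y)(z-y)=-\frac s3\,\|z-y\|_1 \le -\frac s3 .$$
Hence a probe makes at most $12n3^K$ calls. A failed probe at level $k$ ends at a solution in its window that belongs to the final set $F_k$. By Lemma 2(ii), there are at most $4K$ such probes. By Lemma 2(i), the output is locally optimal for $c$, and there are at most $2(1+4KL)$ probes altogether. All numbers involved have $O(K+L)$ bits. □

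For $K=1$ this gives $O(nL)$ calls, as bit scaling does for exact neighborhoods.

## 4 Randomization versus Determinism

We next show that no deterministic oracle algorithm is polynomial in $n$, $L$, and $K$.

**Theorem 7.** *Let $h \ge 1$ be an integer, $n=3h(h+1)$, and $c=(1,2,\ldots,2^{n-1})$. For every deterministic oracle algorithm, there are a set $X \subseteq \{0,1\}^n$, a solution $x^0 \in X$, and a neighborhood function of multiplicity at most $2n^2+1$ on which the algorithm does not find a local optimum for $c$ with fewer than $2^h-1$ calls. This holds even if the oracle always returns a best improving neighbor.*

*Proof.* An adversary lets the feasible set grow over time. When a solution is first submitted, its neighborhood is declared to be the current feasible set. The adversary holds back the best points for $c$ and releases them gradually, so that no submitted solution is locally optimal for $c$. It treats other vectors similarly, giving priority to those that have already collected many local optima.

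*Notation.* Let $V:=\{0,1\}^n$ and $Q:=2^h$. For each linear order on $V$ induced by a vector without ties on $V$, choose one such vector. Let $D$ be the set of these representatives, with $c \in D$. The orders correspond to the regions cut out of $\mathbb{R}^n$ by the $M=(3^n-1)/2$ hyperplanes through the origin with normals in $\{0,\pm1\}^n$. Hence
$$|D| \le \sum_{i=0}^n\binom Mi \le (M+1)^n \le 3^{n^2}.$$

Time runs through $t=0,1,\ldots,Q-1$. The $t$-th submission takes place at time $t \ge 1$. If the algorithm stops early, the remaining times pass without submissions. A *block of height $j$*, for $0 \le j \le h$, is a set of times of the form $\{i2^j,\ldots,(i+1)2^j-1\}$. If its height is positive, a block $I$ has an earlier half $I^-$ and a later half $I^+$.

*Pools.* Each block $I$ receives a *pool* $P_I \subseteq V$. The pool of the block of height $h$ is $V$. When a block $I$ of height $j \ge 1$ begins, the adversary chooses a probability distribution $\nu_I$ on $D$, specified below, which depends only on earlier times. Blocks that begin at the same time are treated in order of decreasing height.

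Call $y \in P_I$ *leading* for $d$ in $I$ if it is among the $Q^{3j}$ best points of $P_I$ with respect to $d$. Let $H_I$ consist of the points of $P_I$ that are leading for $c$ in $I$, together with those for which
$$\nu_I\bigl(\{d \in D : y \text{ is leading for } d \text{ in } I\}\bigr)>Q^{-2}.$$
The left-hand sides add up to at most $Q^{3j}$ over all $y\in P_I$. Therefore,
$$|H_I| \le Q^{3j}+Q^{3j+2}. \tag{4}$$
The adversary sets $P_{I^-}:=P_I \setminus H_I$ and $P_{I^+}:=P_I$. We write $P_t$ for the pool of the block $\{t\}$. A sum of distinct powers of $Q$ is smaller than any higher power, so (4) gives
$$|V \setminus P_0| \le \sum_{i=1}^h\bigl(Q^{3i}+Q^{3i+2}\bigr)<Q^{3h+3}=2^n .$$
Thus $P_0 \ne \emptyset$.

*Answers.* Let $S_0:=P_0$, and let $x^0$ be any point of $S_0$. The adversary keeps a set $Z$ of rejected points, initially empty. At time $t \ge 1$, with submitted point $y$, it proceeds as follows.

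1. If $y \notin S_{t-1}$, it declares $y$ infeasible and adds it to $Z$.
2. It sets $S_t:=S_{t-1} \cup (P_t \setminus Z)$.
3. If $y \in S_{t-1}$ and $y$ is submitted for the first time, it sets $N(y):=S_t$.
4. If $y \in S_{t-1}$, it answers the call according to $N(y)$. When there are improving neighbors, it returns the lexicographically first best one.

At times without a submission, only the second step is carried out. In the end, $X:=S_{Q-1}$, and $N(y):=X$ for every $y \in X$ that was never submitted. A rejected point never enters any $S_t$, so all answers are correct for $(X,N)$.

If $I$ has height $j \ge 1$ and $t \in I^+$, then every point of $P_I \setminus S_t$ lies in $Z$ or in $H_J$ for a block $J$ of positive height with $t \in J \subseteq I^+$. Since $|Z|<Q$, it follows from (4) that
$$|P_I \setminus S_t| \le Q+\sum_{i=1}^{j-1}\bigl(Q^{3i}+Q^{3i+2}\bigr)<Q^{3j}. \tag{5}$$

*Charging.* Let $y \in X$ be first submitted at time $t$, and let $t'<t$ be the first time with $y \in S_{t'}$. We *charge* $y$ to the smallest block $I$ that contains $t'$ and $t$. Then $t' \in I^-$ and $t \in I^+$. Moreover, $y \in P_{t'} \subseteq P_I \setminus H_I$ and $N(y)=S_t$. We claim that the following holds for every $d \in D$.

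(i) If $y$ is charged to $I$ and is locally optimal for $d$, then $y$ is leading for $d$ in $I$.

(ii) At most one solution charged to $I$ is locally optimal for $d$.

To see (i), let $j$ be the height of $I$, and suppose that $y$ is not leading. Then at least $Q^{3j}$ points of $P_I$ are better than $y$. By (5), one of them lies in $S_t=N(y)$. For (ii), let $t''$ be the last time in $I^-$. Each solution $y$ charged to $I$ satisfies $y \in S_{t''} \subseteq N(y)$. If it is locally optimal for $d$, it must be the unique best point of $S_{t''}$.

Since $H_I$ contains all points that are leading for $c$ in $I$, claim (i) shows that no submitted feasible solution is locally optimal for $c$. If the algorithm stops after at most $Q-2$ calls, its output is one of the submissions, and hence it is wrong.

*Multiplicity.* Say that a block *hits* $d \in D$ if some solution charged to it is locally optimal for $d$. This is determined by the end of the block. The adversary takes $\nu_I(d)$ proportional to the weight $Q^{m}$, where $m$ is the number of earlier blocks of the same height as $I$ that hit $d$.

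Fix a height $j\geq 1$. At most $|I|$ solutions are charged to a block $I$ of this height, and none of them lies in $H_I$. By (i), the vectors hit by $I$ have $\nu_I$-measure at most $|I|Q^{-2}$. So $I$ increases the total weight for height $j$ by a factor of at most
$$1+(Q-1)\,|I|\,Q^{-2} \le e^{|I|/Q}.$$
The lengths of the blocks of height $j$ add up to $Q$. Hence the final total weight is at most $e|D| \le e\,3^{n^2} \le 4^{n^2}$, where we use $n \ge 6$. A vector that is hit by $m$ blocks of height $j$ has weight $2^{hm}$, so $m \le 2n^2/h$.

Summing over the $h$ positive heights and using (ii), we see that every $d \in D$ has at most $2n^2$ local optima among the submitted solutions. Any other local optimum has neighborhood $X$ and is therefore the unique global optimum. Finally, a vector that is generic for $X$ can be perturbed so that it has no ties on $V$, without changing the order on $X$. It thus has the same local optima as some $d \in D$. The multiplicity is therefore at most $2n^2+1$. □

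With $K=2n^2+1$, the lower bound is $2^{\Omega(\sqrt n)}=2^{\Omega(K^{1/4})}$. On the same instances $L=O(n)$, so the algorithm of Theorem 1 makes $O(n^5)$ calls in expectation. The neighborhoods in the construction may have exponential size, and the lower bound concerns oracle algorithms only.

## 5 Few Local Optima and PLS-Completeness

We say that a problem in PLS has *free linear costs* if its instances have the form $(X,N,c)$ considered above, and replacing $c$ by any other integer vector gives another instance with the same description of $X$ and $N$. If the problem admits only nonnegative costs, then both this requirement and the multiplicity refer to nonnegative vectors. Membership in PLS provides an initial solution in polynomial time. After clearing denominators, it also provides a polynomial-time implementation of LOCAL-AUG. Theorems 1 and 6 now give the following result.

**Corollary 8.** *Consider a problem in* PLS *with free linear costs.*

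*(i) If $U$ and the multiplicity are polynomially bounded in the input size, then a local optimum can be found in expected polynomial time. If such a problem is* PLS*-complete, the same is true for every problem in* PLS.

*(ii) If $U=1$ and the multiplicity is at most logarithmic in the input size, then a local optimum can be found in deterministic polynomial time. If such a problem is* PLS*-complete, then* PLS = P.

In particular, under these assumptions the local unit increment problem of [15], which asks for a new local optimum after one cost coefficient is raised by one, can be solved within the same time bounds.

We close with an application that uses general integer variables. Finding a pure Nash equilibrium of a congestion game is PLS-complete [5]. Fix the resources and the strategy sets of $p$ players, and consider nonnegative, nondecreasing delay functions $f_r$ on $\{1,\ldots,p\}$. If $\ell_r$ players use resource $r$, then Rosenthal's potential [16] is $\sum_r\sum_{i=1}^{\ell_r}f_r(i)$. Its local optima with respect to deviations of single players are the pure equilibria. Call the delays generic if different attainable load vectors $\ell$ have different potentials.

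**Corollary 9.** *Suppose that a strategy profile is given, and that improving deviations can be found in polynomial time for all nonnegative, nondecreasing integer delays. If the pure equilibria have at most $K$ different load vectors for every generic choice of nonnegative, nondecreasing delays, then, for any nonnegative, nondecreasing integer delays, a pure equilibrium can be found in expected time $K$ times a polynomial in the input size.*

*Proof.* Associate with each profile the vector $y$ given by $y_{r,i}:=\max\{\ell_r-i+1,0\}$ for $i=1,2,\ldots,p$. It determines, and is determined by, the load vector. Let $c_{r,i}:=f_r(i)-f_r(i-1)$, where $f_r(0):=0$. Then the potential equals $cy$, we may take $U=p$, and the admissible delays correspond exactly to the nonnegative vectors $c$.

We run the algorithm of Theorem 1, storing a profile with each of $x$ and $y$ and applying the oracle to that profile. An improving deviation changes the associated vector, so the bound on the length of a probe is unaffected. The last probe certifies that the profile stored with $x$ is an equilibrium. In Lemmas 3 and 4, we read "$y$ is locally optimal for $d$" as "some profile with vector $y$ is an equilibrium for $d$." Their proofs, and the derivation of (2), then apply unchanged. □
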